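# A short proof of a corrected convergence theorem for split generalized equilibrium and fixed point problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oyewole, Mewomo, Jolaoso and Khan stated a strong convergence theorem for a linesearch extragradient algorithm for split equilibrium and fixed point problems. Their spaces are a 2-uniformly convex, uniformly smooth space $E_1$ and a smooth, strictly convex, reflexive space $E_2$. We show that the theorem is false, already for $E_1=\mathbb R$ and $\dim E_2=2$, and give a short, self-contained proof of a corrected version. We keep their hypotheses on the bifunctions and mappings, restrict the step sizes, and add one of two assumptions. Either the mapping acting on $E_2$ is demimetric, which is automatic in Hilbert space, and the original split step is used; or $E_2$ is uniformly convex and the split step is modified. We also show that no deterministic method that accesses the fixed point mapping on $E_2$ only through its values converges under the original hypotheses alone.

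**Key words:** Split generalized mixed equilibrium problem, quasi-$\varphi$-nonexpansive mapping, linesearch rule, strong convergence, Banach space, counterexample

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Banach spaces $E_1$ and $E_2$, and let $L:E_1\to E_2$ be bounded and linear. We write $F(T)$ for the fixed point set of a mapping $T$. The split feasibility problem of Censor and Elfving [5] asks for a point of $C$ whose image under $L$ lies in $Q$. Byrne's CQ algorithm [4] solves it by computing a residual in $E_2$ and carrying it back with the adjoint $L^*$.

The equilibrium problem [3] for $f:C\times C\to\mathbb R$ has the solution set
$$EP(C,f)=\{x\in C: f(x,y)\ge0\ \text{ for all } y\in C\}.$$
For pseudomonotone $f$, Tran et al. [17] used an Armijo linesearch to avoid Lipschitz-type conditions. Dinh et al. [6] applied this to split problems in Hilbert spaces, and Jouymandi and Moradlou [9] to a single equilibrium problem in a Banach space.

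Oyewole et al. [13] combined these steps with Halpern's iteration [7] in order to find a point of
$$\Gamma=\{p\in EP(C,f)\cap F(T): Lp\in GMEP\cap F(S)\}.\tag{1.1}$$
Here $T$ and $S$ are quasi-$\varphi$-nonexpansive, and $GMEP$ is the solution set of a monotone generalized mixed equilibrium problem with resolvent $K$. Their main result [13, Theorem 3.7] asserts strong convergence to a point of $\Gamma$.

**That theorem cannot be proved at its stated strength, because it is false.** Read literally, its algorithm has no admissible parameters, since it requires both $\alpha_k\ge a>0$ and $\alpha_k\to0$. We discard the first requirement, as the proof and examples in [13] do. The substantive error follows formula (3.8) of [13], where the inequality
$$\langle y-q,J(y-Uy)\rangle\ge\tau\|y-Uy\|^2\qquad(y\in E_2,\ q\in F(U))\tag{1.2}$$
is used for $U=SK$ and $\tau=1$, with $J$ the duality mapping. A mapping that satisfies (1.2) for some $\tau>0$ is called *demimetric*. The hypotheses of [13] do not give (1.2) for any $\tau>0$, and in Example 4.1 the algorithm stays forever at a point outside $\Gamma$.

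In this paper, we prove a corrected statement, Theorem 3.5. It assumes a bound on the split step size and a condition relating $\alpha_k$ to the subgradient step. It covers the original split step whenever (1.2) holds, in particular for every Hilbert space $E_2$. It also covers a modified split step whenever $E_2$ is smooth and uniformly convex. Section 4 shows that none of these restrictions can simply be deleted.

The proof is short for two reasons. First, one lemma estimates all four updates of the algorithm, and the estimates add up to a single recursion. The convergence proof in [13], like that of the general Halpern theorem of Aoyama et al. [2, Theorem 4.1], treats two cases by means of Maingé's lemma [11]. Ours needs no cases, no auxiliary functional on $E_1\times E_1^*$, and no convexity of $\Gamma$. Second, the linesearch is analysed by testing one fixed trial step at a weak limit. This removes both the optimality condition for the auxiliary program and the case distinction on the Armijo steps in [13, Lemma 3.6]. No lemma of [13] and no earlier convergence theorem is used.

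Several ingredients are known. Takahashi [15] proved a Halpern-type theorem for demimetric mappings in the same pair of spaces, without the equilibrium linesearch. Placing the decrement, divided by $\alpha_k$, in the error term of Xu's recursion [20] is a device from the Hilbert space literature; see, for example, [21]. The form closest to ours is that of Sulaver [14, Lemma 2.2], who also obtains sharp ratio conditions for vanishing steps. Adaptive split steps built from differences of duality mappings are familiar from work on Bregman demigeneralized mappings; compare [18].

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Let $E$ be smooth, strictly convex and reflexive. Its normalized duality mapping $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$ and is a strictly monotone bijection onto $E^*$. We use the same letter in every space. The Lyapunov functional
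$$\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2$$
vanishes only for $x=y$, and it is strictly convex and continuous in $x$. Expanding the definition gives
$$\varphi(p,x)-\varphi(z,x)-\varphi(p,z)=2\langle p-z,Jz-Jx\rangle.\tag{2.1}$$

A mapping $T$ is *quasi-$\varphi$-nonexpansive* if $F(T)\neq\emptyset$ and $\varphi(p,Tx)\le\varphi(p,x)$ for all $p\in F(T)$ and all $x$. We call $I-T$ *demiclosed at zero* if $x^k\rightharpoonup x$ and $x^k-Tx^k\to0$ imply $Tx=x$.

We use the following standard facts.

- **(F1)** [1] For a nonempty closed convex $D\subset E$, the function $\varphi(\cdot,x)$ has a unique minimizer $z=\Pi_Dx$ on $D$. It is characterized by $\langle p-z,Jz-Jx\rangle\ge0$ for all $p\in D$.
- **(F2)** If $E$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets.
- **(F3)** [10] If $E$ is uniformly convex, $\{x^k\}$ and $\{y^k\}$ are bounded and $\varphi(x^k,y^k)\to0$, then $x^k-y^k\to0$.
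- **(F4)** [19] If $E$ is 2-uniformly convex, there is $\kappa>0$ with $\varphi(x,y)\ge\kappa\|x-y\|^2$ for all $x,y$.

From now on, $E_1$ is 2-uniformly convex and uniformly smooth, $\kappa$ is its largest constant in (F4), and $E_2$ is smooth, strictly convex and reflexive. The next two assumptions are contained in those of [13].

**Assumption A.** The bifunction $f:C\times C\to\mathbb R$ satisfies:

- **A1.** $f(x,x)=0$.
- **A2.** $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **A3.** $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $C$.
- **A4.** $f(x^k,y^k)\to f(x,y)$ whenever $x^k\rightharpoonup x$ and $y^k\rightharpoonup y$ in $C$.

Here $t\in\partial_2f(z,x)$ means that $f(z,y)\ge f(z,x)+\langle y-x,t\rangle$ for all $y\in C$. By A4 and reflexivity, $f$ is bounded on bounded sets.

Let $g,h:Q\times Q\to\mathbb R$ and $\Psi:Q\to E_2^*$ be monotone, and let $\psi:Q\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. For $y,z\in Q_0=\operatorname{dom}\psi$, put
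$$G(z,y)=g(z,y)+h(z,y)+\langle y-z,\Psi z\rangle+\psi(y)-\psi(z).$$
Then $G(z,y)+G(y,z)\le0$, and $GMEP$ denotes $EP(Q_0,G)$. For a fixed $r>0$, the resolvent $Kx$ of $x\in E_2$ is the point $z\in Q_0$ such that
$$G(z,y)+\tfrac1r\langle y-z,Jz-Jx\rangle\ge0\qquad(y\in Q_0).\tag{2.2}$$
There is at most one such point, since adding the inequalities for two solutions gives $\langle z-z',Jz-Jz'\rangle\le0$.

The statement in [13] presupposes that $K$ is defined on all of $E_2$, and so do we. The remaining conditions on $g,h,\Psi$ in [13] serve only this purpose. For instance, (2.2) is solvable if $Q_0=Q$ and the monotone bifunction $G$ vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second [3, 16].

**Assumption B.** The mappings $T:C\to C$ and $S:Q\to Q$ are quasi-$\varphi$-nonexpansive. With $U=SK$, both $I-T$ and $I-U$ are demiclosed at zero. The set $\Gamma$ in (1.1) is nonempty.

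**Lemma 2.1** *Let $D\subset E_1$ be closed and convex, and let $p\in D$.*

*(a) If $x,y\in E_1$, $\lambda\in[0,1]$ and $z=\Pi_DJ^{-1}(\lambda Jx+(1-\lambda)Jy)$, then*
$$\varphi(p,z)\le\lambda[\varphi(p,x)-\varphi(z,x)]+(1-\lambda)[\varphi(p,y)-\varphi(z,y)].$$

*(b) If $x\in D$, $\xi\in E_1^*$ and $z=\Pi_DJ^{-1}(Jx-\xi)$, then*
$$\varphi(p,z)\le\varphi(p,x)-2\langle x-p,\xi\rangle+\|\xi\|^2/\kappa,\qquad \|z-x\|\le\|\xi\|/\kappa.$$

**Proof** For (a), take the convex combination of (2.1) for $x$ and for $y$. Its right side is nonnegative by (F1). For (b), (2.1), (F1) and (F4) give
$$\varphi(p,z)\le\varphi(p,x)-2\langle x-p,\xi\rangle+\big[2\langle x-z,\xi\rangle-\kappa\|x-z\|^2\big],$$
and the bracket is at most $\|\xi\|^2/\kappa$. Taking $p=x$ and using (F4) gives the last inequality. ∎

We consider two residual mappings from $E_2$ to $E_2^*$:
$$R_0y=J(y-Uy),\qquad R_1y=\frac{\varphi(y,Uy)}{\|Jy-JUy\|^2}\,(Jy-JUy),$$
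with $R_1y=0$ if $Uy=y$. The first is the one used in [13]. They coincide when $E_2$ is a Hilbert space. Our additional assumption is the following.

**Assumption C.** One of the following holds.

- **C1.** $R=R_0$, and $\tau>0$ satisfies (1.2).
- **C2.** $R=R_1$, $\tau=\frac12$, and $E_2$ is uniformly convex.

**Lemma 2.2** *Under Assumptions B and C:*

*(a) $F(U)=GMEP\cap F(S)$, and $U$ is quasi-$\varphi$-nonexpansive;*

*(b) $\langle y-q,Ry\rangle\ge\tau\|Ry\|^2$ for all $y\in E_2$ and $q\in F(U)$;*

*(c) if $y^k\rightharpoonup y$ and $Ry^k\to0$, then $y\in F(U)$.*

**Proof** By (2.2) and uniqueness, $F(K)=GMEP$. Let $q\in GMEP\cap F(S)$, so that $q\in F(U)$. Since $G(Ky,q)\le-G(q,Ky)\le0$, (2.2) gives $\langle q-Ky,JKy-Jy\rangle\ge0$. By (2.1),
$$\varphi(q,Uy)\le\varphi(q,Ky)\le\varphi(q,y)-\varphi(Ky,y).$$
If $Uy=y$, this forces $Ky=y$ and then $Sy=y$. This proves (a).

Under C1, (b) is (1.2) and (c) is demiclosedness. Assume C2. By (2.1) and (a),
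$$2\langle y-q,Jy-JUy\rangle=\varphi(y,Uy)+\varphi(q,y)-\varphi(q,Uy)\ge\varphi(y,Uy).$$
Multiplying by the scalar factor in $R_1y$ gives (b). In (c), $\{Uy^k\}$ is bounded by (a), so
$$\varphi(y^k,Uy^k)=\|R_1y^k\|\,\|Jy^k-JUy^k\|\to0.$$
Now apply (F3) and demiclosedness. ∎

In particular, if $E_2$ is a Hilbert space, then C1 holds automatically with $\tau=\frac12$.

## 3. Main result

Assumptions A, B and C are in force throughout this section.

**Algorithm 3.1.** Choose $x^0,u\in C$ and $\eta,\theta\in(0,1)$. Let
$$0<\rho\le\rho_k\le1,\qquad 0<\gamma_k\le\kappa,\qquad \mu>0,\qquad \mu\|L\|^2<2\tau\kappa,$$
and let $\alpha_k,\beta_k\in(0,1)$ satisfy

(i) $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$;

(ii) $\liminf_k\beta_k(1-\beta_k)>0$.

**Step I.** Compute
$$y^k=\arg\min\Big\{f(x^k,y)+\frac1{2\rho_k}\varphi(y,x^k):y\in C\Big\},\qquad \omega_k=\frac{\varphi(y^k,x^k)}{2\rho_k}.$$
If $y^k=x^k$, put $z^k=u^k=x^k$, $t^k=0$, $\sigma_k=0$ and go to Step IV.

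**Step II.** Find the least integer $m\ge0$ for which $z=(1-\eta^m)x^k+\eta^my^k$ satisfies
$$f(z,x^k)-f(z,y^k)\ge\theta\omega_k.\tag{3.1}$$
Put $z^k=z$ and $\eta_k=\eta^m$.

**Step III.** Choose $t^k\in\partial_2f(z^k,x^k)$ and put
$$\sigma_k=f(z^k,x^k)/\|t^k\|^2,\qquad u^k=\Pi_CJ^{-1}(Jx^k-\gamma_k\sigma_kt^k).$$

**Step IV.** Put
$$\begin{aligned}
v^k&=J^{-1}\big(\beta_kJTu^k+(1-\beta_k)Ju^k\big),\\
w^k&=J^{-1}\big(Jv^k-\mu L^*RLv^k\big),\\
x^{k+1}&=\Pi_CJ^{-1}\big(\alpha_kJu+(1-\alpha_k)Jw^k\big).
\end{aligned}$$

**Remark 3.2** For $R=R_0$ this is the algorithm of [13], with two misprints read as in the proofs there: $\varphi(y,x^k)$ replaces $\varphi(x^k,y)$ in Step I, and $Lv^k$ replaces $Lw^k$ in Step IV. We have added the last projection because Step I needs $x^k\in C$. It changes nothing when the original iteration is defined.

The parameters in [13] satisfy $\gamma_k<c^2/2$ and $\mu\|L\|^2<1/d^2$. There $2/c^2$ is a Lipschitz constant of $J^{-1}$, and $d$ is used as the smoothness constant of $E_1^*$. Thus both $\ell=2/c^2$ (by integration) and $\ell=2d^2$ satisfy
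$$\|\xi+\zeta\|^2\le\|\xi\|^2+2\langle J^{-1}\xi,\zeta\rangle+\ell\|\zeta\|^2.$$
For $\xi=Jy$ and $\zeta=J(x-y)/\ell$ this gives
$$0\le\|x\|^2-2\langle x,\xi+\zeta\rangle+\|\xi+\zeta\|^2\le\varphi(x,y)-\|x-y\|^2/\ell,$$
so $\kappa\ge1/\ell$. Hence we allow every $\gamma_k$ of [13], and every $\mu>0$ with $\mu\|L\|^2<\tau/d^2$. This is the whole original range of $\mu$ if $\tau=1$, and half of it if $\tau=\frac12$.

**Lemma 3.3** *The algorithm is well defined, and for every $p\in EP(C,f)$,*
$$\langle x^k-p,t^k\rangle\ge f(z^k,x^k)=\sigma_k\|t^k\|^2\ge0.\tag{3.2}$$

**Proof** The objective in Step I is strictly convex and lower semicontinuous. It is coercive because $f(x^k,\cdot)$ has a continuous affine minorant. So $y^k$ exists and is unique. Comparison with $y=x^k$ gives
$$\tfrac\kappa2\|y^k-x^k\|^2\le\omega_k\le-f(x^k,y^k).\tag{3.3}$$
For $x,y\in C$ define
$$\Delta_m(x,y)=f(z,x)-f(z,y)+\theta f(x,y),\qquad z=(1-\eta^m)x+\eta^my.$$
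By (3.3), the integer $m$ passes the test (3.1) whenever $\Delta_m(x^k,y^k)\ge0$. By A1 and A4,
$$\lim_{m\to\infty}\Delta_m(x,y)=-(1-\theta)f(x,y).\tag{3.4}$$

If $y^k=x^k$, then (3.2) is trivial. Otherwise $f(x^k,y^k)<0$, so the linesearch terminates. Convexity gives $0=f(z^k,z^k)\le(1-\eta_k)f(z^k,x^k)+\eta_kf(z^k,y^k)$. With (3.1), this yields
$$f(z^k,x^k)\ge\theta\eta_k\omega_k>0.\tag{3.5}$$
Finally, $f(z^k,p)\le0$ by A2, so the subgradient inequality gives $\langle x^k-p,t^k\rangle\ge f(z^k,x^k)$. In particular $t^k\ne0$. ∎

**Lemma 3.4** *The following hold along any subsequence.*

*(a) If $\{x^k\}$ is bounded, so are $\{y^k\}$ and $\{z^k\}$.*

*(b) If $x^k\rightharpoonup x$ and $f(z^k,x^k)\to0$, then $x\in EP(C,f)$.*

**Proof** (a) If $l_k=\|y^k-x^k\|\ge1$, then convexity and (3.3) give
$$f\big(x^k,x^k+(y^k-x^k)/l_k\big)\le f(x^k,y^k)/l_k\le-\kappa l_k/2.$$
The left side is bounded, so $\{l_k\}$ is bounded.

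(b) By (a), we may assume $y^k\rightharpoonup y$. Suppose that $f(x,\bar y)<0$ for some $\bar y\in C$. For $s\in(0,1)$, compare $y^k$ with $x^k_s=x^k+s(\bar y-x^k)$ in Step I:
$$f(x^k,y^k)\le sf(x^k,\bar y)+\varphi(x^k_s,x^k)/(2\rho).$$
By (2.1) and (F2), $\varphi(x^k_s,x^k)\le2s\langle\bar y-x^k,Jx^k_s-Jx^k\rangle=o(s)$ as $s\to0$, uniformly in $k$. Fixing a small $s$ and letting $k\to\infty$ gives $f(x,y)<0$.

Hence $y\ne x$, and $\liminf\omega_k\ge\frac\kappa2\|y-x\|^2>0$ by (3.3). By (3.4), we can fix $m$ with $\Delta_m(x,y)>0$. By A4, $\Delta_m(x^k,y^k)>0$ for large $k$, and then $\eta_k\ge\eta^m$. Now (3.5) contradicts $f(z^k,x^k)\to0$. ∎

**Theorem 3.5** *Let $E_1$ be 2-uniformly convex and uniformly smooth, let $E_2$ be smooth, strictly convex and reflexive, and let Assumptions A, B and C hold. Let $\{x^k\}$ be generated by Algorithm 3.1, and suppose that*

*(iii) $\alpha_k\|t^k\|^2/\gamma_k\to0$.*

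*Then $\{x^k\}$ converges strongly to the unique minimizer of $\varphi(\cdot,u)$ on $\Gamma$.*

**Proof** By A4, Lemma 2.2(a) and demiclosedness, $\Gamma$ is weakly sequentially closed. So the coercive, weakly lower semicontinuous function $\varphi(\cdot,u)$ attains its minimum on $\Gamma$. Let $p$ be any minimizer. We show that $x^k\to p$, which also proves uniqueness.

Put $s_k=\sigma_k\|t^k\|$ and $\nu=\mu(2\tau-\mu\|L\|^2/\kappa)>0$. Apply Lemma 2.1 to each of the four updates. We use (3.2) in the first line, $\varphi(p,Tu^k)\le\varphi(p,u^k)$ in the second, and Lemma 2.2(b) in the third:
$$\begin{aligned}
\varphi(p,u^k)&\le\varphi(p,x^k)-\gamma_ks_k^2,\\
\varphi(p,v^k)&\le\varphi(p,u^k)-\beta_k\varphi(v^k,Tu^k)-(1-\beta_k)\varphi(v^k,u^k),\\
\varphi(p,w^k)&\le\varphi(p,v^k)-\nu\|RLv^k\|^2,\\
\varphi(p,x^{k+1})&\le(1-\alpha_k)\big[\varphi(p,w^k)-\varphi(x^{k+1},w^k)\big]+\alpha_k\big[\varphi(p,u)-\varphi(x^{k+1},u)\big].
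\end{aligned}$$
With $a_k=\varphi(p,x^k)$, these combine to
$$a_{k+1}\le(1-\alpha_k)a_k+\alpha_kb_k,\qquad b_k=\varphi(p,u)-\varphi(x^{k+1},u)-\frac{1-\alpha_k}{\alpha_k}\,\delta_k,\tag{3.6}$$
where
$$\delta_k=\gamma_ks_k^2+\beta_k\varphi(v^k,Tu^k)+(1-\beta_k)\varphi(v^k,u^k)+\nu\|RLv^k\|^2+\varphi(x^{k+1},w^k).$$
Since $b_k\le\varphi(p,u)$, induction gives $a_k\le\max\{a_0,\varphi(p,u)\}$. Thus $\{x^k\}$ is bounded.

We claim that $\limsup b_k\le0$. Otherwise, pass to a subsequence along which $b_k\ge\varepsilon>0$ and $x^k\rightharpoonup x$. Along it, $(1-\alpha_k)\delta_k\le\alpha_k\varphi(p,u)$, so $\delta_k=O(\alpha_k)\to0$. In particular $\gamma_ks_k\to0$ and $RLv^k\to0$, and Lemma 2.1(b) gives
$$u^k-x^k\to0,\qquad w^k-v^k\to0.$$
The other three terms of $\delta_k$, together with (ii) and (F4), give
$$v^k-Tu^k\to0,\qquad v^k-u^k\to0,\qquad x^{k+1}-w^k\to0.$$
Hence $u^k$, $v^k$ and $x^{k+1}$ converge weakly to $x$. Demiclosedness gives $x\in F(T)$, and Lemma 2.2(c) gives $Lx\in F(U)$. Moreover, by (iii),
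$$f(z^k,x^k)^2=s_k^2\|t^k\|^2\le\delta_k\|t^k\|^2/\gamma_k\to0,$$
so $x\in EP(C,f)$ by Lemma 3.4. Therefore $x\in\Gamma$, and
$$\varphi(p,u)\le\varphi(x,u)\le\liminf\varphi(x^{k+1},u)\le\varphi(p,u)-\varepsilon.$$
This contradiction proves the claim.

For each $\varepsilon>0$, (3.6) now gives $(a_{k+1}-\varepsilon)^+\le(1-\alpha_k)(a_k-\varepsilon)^+$ for all large $k$. Since $\sum\alpha_k=\infty$, it follows that $a_k\to0$. By (F4), $x^k\to p$. ∎

**Remark 3.6** Condition (iii) holds if $\inf\gamma_k>0$ and $\{t^k\}$ is bounded. The latter is automatic if $f$ satisfies A3 and A4 on a closed $\varepsilon$-neighbourhood of $C$ and the subgradients are taken there, for example if $C=E_1$. Indeed, the boundedness of $\{x^k\}$ and $\{z^k\}$ did not use (iii), and
$$\varepsilon\|t^k\|\le\sup_{\|e\|\le\varepsilon}f(z^k,x^k+e)-f(z^k,x^k).$$

**Remark 3.7** Condition (iii) can be omitted if Step III is replaced by a projection onto a sublevel set, in the spirit of [8]:
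$$u^k=\Pi_{C_k}x^k,\qquad C_k=\{y\in C:f(z^k,y)\le0\}.$$
Since $p\in C_k$, Lemma 2.1(a) with $\lambda=1$ gives (3.6) with $\varphi(u^k,x^k)$ in place of $\gamma_ks_k^2$. Along the subsequence in the proof we again have $u^k-x^k\to0$, and we may assume that $\{z^k\}$ converges weakly. Then A4 gives
$$0\le f(z^k,x^k)\le f(z^k,x^k)-f(z^k,u^k)\to0.$$
The rest of the proof is unchanged.

## 4. Examples

Throughout this section, $T=I$ and $g,h,\Psi,\psi$ are zero. Thus $GMEP=Q$ and $K=\Pi_Q$.

Examples 4.1–4.3 use the original residual $R_0$. Their spaces are finite-dimensional and their mappings are continuous, so the demiclosedness hypotheses hold. The sets $C$ and $Q$ are compact, so the coercivity condition in [13, Assumption D] is vacuous. The last projection in Step IV is never active. Each example therefore contradicts [13, Theorem 3.7].

**Example 4.1** (Assumption C cannot be deleted.) Let $E_1=\mathbb R$, $C=[-1,1]$ and $f=0$. Let $E_2=\mathbb R^2$ with the norm $(a^4+b^4)^{1/4}$, so that
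$$J(a,b)=(a^3,b^3)/\sqrt{a^4+b^4}\qquad\text{for }(a,b)\ne0.$$
Let $Q$ be the closed ball of radius $9$ about the origin, and put
$$Lx=(x,8x),\qquad S(a,b)=\tfrac b8(3,7).$$
Since $3^4+7^4<8^4$, the linear mapping $S$ is a strict contraction. Hence $F(S)=\{0\}$ and $\varphi(0,Sy)=\|Sy\|^2\le\varphi(0,y)$. So $S$ is quasi-$\varphi$-nonexpansive and $\Gamma=\{0\}$.

For $x\in C$ we have $Lx\in Q$ and $Lx-ULx=x(-2,1)$. Therefore
$$L^*R_0Lx=\frac{x}{\sqrt{17}}\,\big\langle(1,8),(-8,1)\big\rangle=0.$$
It follows that $w^k=v^k=u^k=x^k$. For $u=x^0=1$ we obtain $x^k=1\notin\Gamma$ for all $k$, whatever the parameters are.

**Example 4.2** (The constant in the bound on $\mu$ cannot be increased.) Let $E_1=E_2=\mathbb R$, $L=I$, $f=0$, $Q=[-1,1]$ and $S=-I$. Here $\kappa=1$ and $\tau=d^2=\frac12$. Theorem 3.5 allows $\mu<1$, whereas [13] allows $\mu<2$.

Fix $\mu\in(1,2)$ and let $C=[-M,M]$ with $M=\mu/(2-\mu)$, so that $\Gamma=\{0\}$. For $u=0$ and $x^0=1$,
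$$|x^{k+1}|=(1-\alpha_k)\big[(\mu-1)|x^k|+\mu\min\{|x^k|,1\}\big]\in(0,M].$$
Once $(1-\alpha_k)(2\mu-1)\ge1$, the positive sequence $\min\{|x^k|,1\}$ is nondecreasing. Hence $x^k\not\to0$.

**Example 4.3** (Condition (iii) cannot be weakened to boundedness.) Let $E_1=E_2$ be the Euclidean plane, $C=Q=[0,1]\times\{0\}$, $L=I$, $S=I$ and $f(x,y)=y_1-x_1$. Then $\Gamma=\{0\}$, and every vector with first coordinate $1$ is a subgradient. Take $u=x^0=(1,0)$ and either
$$\gamma_k=\alpha_k/4,\quad t^k=(1,0),\qquad\text{or}\qquad\gamma_k=1/4,\quad t^k=\big(1,\sqrt{1/\alpha_k-1}\big).$$
In both cases $\alpha_k\|t^k\|^2/\gamma_k=4$. Since $f\le1$, we have $w^k_1=u^k_1\ge x^k_1-\alpha_k/4$. Hence $x^{k+1}_1\ge(1-\alpha_k)x^k_1+\frac34\alpha_k$, and so $x^k_1\ge\frac34$ for all $k$.

One might hope that a different algorithm would make Assumption C unnecessary. The next result excludes this for a large class of methods, by a resisting-oracle argument in the manner of [12].

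**Proposition 4.4** *There are a Euclidean space $E_1$, a smooth, strictly convex, reflexive space $E_2$, and data $C,Q,L,f$ with the following property. Take any deterministic iterative method that accesses $S$ only through finitely many point evaluations per iteration. Then there is a mapping $S$ for which Assumptions A and B hold and the iterates do not converge to a point of $\Gamma$.*

**Proof** Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$, with norm $|\cdot|$ and closed unit ball $B$. Let $n$ be the equivalent norm with unit ball $W=B+\{y\in B:y_0=0\}$. It is smooth, because every boundary point of $W$ lies in a translate of $B$ contained in $W$. Also $n(y)=y_0$ whenever $|y-y_0e_0|\le y_0$. Define
$$\|y\|^2=n(y)^2+\sum_{j\ge0}2^{-j}y_j^2,\qquad N(y)^2=y_0^2+\sum_{j\ge0}2^{-j}y_j^2.$$
Then $E_2=(\ell_2,\|\cdot\|)$ is smooth, strictly convex and reflexive, and $N$ is an inner product norm with $N(e_j)\to0$. The two norms agree near $Q=10e_0+3B$, so $\varphi(x,y)=N(x-y)^2$ for $x,y\in Q$. Let $E_1$ be the Euclidean plane spanned by $e_0,e_1$, let $L$ be the inclusion, and put $C=E_1\cap(10e_0+B)$ and $f=0$.

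We answer the method's queries while maintaining two disjoint closed discs $A_1,A_2\subset C$ of positive radius. A repeated query receives its earlier answer. For a new query $y\in Q$, choose interior points $q_i\in A_i$ with $y\notin[q_1,q_2]$. Let $z$ be the point of this segment nearest to $y$ in the norm $N$. Then $N(q_i-z)<N(q_i-y)$ for $i=1,2$. For large $j$, the point $y'=z+e_j$ therefore satisfies
$$N(q_i-y')<N(q_i-y)\quad(i=1,2),\qquad |y'-y|\ge\tfrac12.$$
Answer $y'$, and shrink each $A_i$ to a disc about $q_i$ on which the strict inequality persists.

Choose $p_i$ in the intersection of all the successive discs $A_i$. The strict inequalities show that $p_i$ is never queried. Define $S_iy=y'$ at queried points and $S_iy=p_i$ elsewhere in $Q$. Then $S_i$ is quasi-$\varphi$-nonexpansive, $F(S_i)=\{p_i\}$, and $S_i(Q)\subset10e_0+2B$.

Suppose that $y^k-S_iKy^k\to0$. For large $k$ we then have $y^k\in Q$, so $Ky^k=y^k$, and $y^k$ is not a queried point. Thus $y^k\to p_i$, which shows that $I-S_iK$ is demiclosed at zero.

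Both $S_1$ and $S_2$ therefore satisfy Assumption B, with the distinct solution sets $\{p_1\}$ and $\{p_2\}$. The method produces the same sequence for both, so it fails for at least one. ∎

## 5. Conclusion

Theorem 3.7 of [13] is false as stated, and no deterministic method based on evaluations of $S$ attains its generality. Under the step size conditions of Theorem 3.5, strong convergence holds with the original split step when $SK$ is demimetric, and with a modified step when $E_2$ is smooth and uniformly convex. Both cases follow from Lemma 2.1 and the single recursion (3.6), which also identifies the limit.
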